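# A guaranteed residual without curvature bounds for geodesic moves in subanalytic least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chavent's analysis of geodesic displacement guarantees a decrease of the residual in terms of the curvature of the path followed in the data space. This guarantee degenerates near a singularity of the model. We show that for polynomial, and more generally globally subanalytic, models, no curvature bound is needed outside a bounded number of windows of residual values.

Each model has at most $N$ *exceptional levels*. If the residual $r$ differs from all of them by a factor of at least $1/\tau$, then one move along the exact Gauss-Newton geodesic leaves a residual of at most $C\tau^\delta r$, provided the Jacobian stays injective during the move. For polynomial models, $N$, $C$ and $\delta>0$ depend only on the dimensions and the degree.

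We apply this to the Levenberg-Marquardt algorithm with damping $\|F\|^{2\theta}$, $\theta>1$ irrational, moving along the geodesics of its own metric. For every analytic model with a bounded level set, the residual converges to zero with order larger than one as soon as it is small enough. The zeros may be singular and non-isolated, and no error bound is assumed. These results count geodesic moves, not function evaluations. They fail for descent along polynomial arcs of fixed degree.

**Key-words:** least squares, geodesic, curvature, singular solution, superlinear convergence, Lipschitz stratification.

## 1 Introduction

We study descent algorithms for the problem

$$\text{minimize } f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\mathbb R^n,\quad F(x)\in\mathbb R^q, \tag{1}$$

and we write $J=F'$. Such an algorithm leaves the current iterate along a curve $g$, whose image $p=F\circ g$ is a path on the output set of $F$.

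Chavent [1] computed the residual that can be guaranteed when the radius of curvature of $p$ stays above a number $R$. The guarantee improves with $R$, which led him to take for $p$ a geodesic of the output set. This choice removes the tangential part of the acceleration of $p$, the parameter-effects curvature of Bates and Watts [2]. The normal part remains. It is in general unbounded near points where $J$ loses rank, and the guaranteed decrease tends to zero with $R$. The analysis therefore says little about the singular and nearly singular problems on which geodesic moves are expected to help most.

We show here that, for subanalytic models, the normal curvature is harmless at most levels of the residual, however large it is. For a finite set $E\subset\,]0,\infty[$ of levels, put

$$\tau_E(r)=\max_{\rho\in E}\ \min\{r/\rho,\ \rho/r\}\qquad(\tau_\emptyset=0). \tag{2}$$

This number is small when $r$ is far from $E$ on a logarithmic scale. We prove that every polynomial $F$ has a set $E$ of at most $N$ levels with the following property. Any Gauss-Newton geodesic along which $J$ stays injective satisfies

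$$\|F(g(1))\|\le C\,\tau_E(r)^\delta\,r,\qquad r=\|F(g(0))\|. \tag{3}$$

The constants $N$, $C$, $\delta$ depend only on $n$, $q$ and the degree. They do not depend on the coefficients, the data, the conditioning of $J$ or the curvature.

The geodesic equation does not contain the data, so nothing steers the geodesic once it has started. It may wind many times around a thin part of the output set, and the difficulty is to show that these deflections do not add up.

In section 2 we construct a Lipschitz vector field which is tangent to the output set, and nearly radial away from $E$. In section 3 we compare the velocity of a path with this field. This gives the main result, theorem 3.3: a path which starts towards the data, with small tangential acceleration, stays close to a straight segment. Section 4 derives (3), and then the superlinear convergence of a regularized algorithm for analytic zero-residual problems with a bounded level set. The examples of section 5 show the limits of these results.

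Geodesic moves were developed further by Transtrum, Machta and Sethna [3, 4], who rely on an approximation of small normal curvature. Liu and Zhang [5] use expansions of the geodesic of arbitrary finite order. Published superlinear results at singular solutions require an error bound [6, 7] or a singularity of special structure [8, 9], or else modify the system by deflation at an isolated zero [10]. On the geometric side, Bernig and Lytchak [11] treat shortest paths in subanalytic sets, and [12, 13] describe geodesics near isolated conical or cuspidal points. Our paths need not be shortest, and our estimates hold for arbitrary subanalytic singularities, uniformly in families.

Section 2 adapts known tools. It rests on the Lipschitz stratifications of Mostowski [14] and Parusiński [15], in the uniform version of Halupczok and Yin [16]. The field we construct is related to Valette's Lipschitz conic structure [17]. To our knowledge, the results of sections 3 and 4 are new.

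## 2 A nearly radial vector field on the output set

We call a set or a map *tame* when it is globally subanalytic. This includes semialgebraic maps, and the restriction to a ball of a map which is analytic near the closed ball. A family is tame when its total graph is. We use the following standard facts [18].

- **(T1)** Sets and functions defined from tame ones by first order formulas are tame. This covers closures, derivatives, suprema and tangent spaces. A tame family of nonempty sets has a tame selection.
- **(T2)** For a tame family of functions of one variable, a bounded number of points, depending tamely on the parameter, cut the domain of each member into intervals on which it is $C^1$ and monotone.
- **(T3)** Near $t=0^+$, a tame function is either zero or equivalent to $ct^\kappa$, with $c\ne0$ and $\kappa$ rational.

In sections 2 and 3 we are given a tame family

$$F_s:\Omega_s\to\mathbb R^q\quad(s\in S), \tag{4}$$

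where $\Omega_s\subset\mathbb R^n$ is open and nonempty, and $F_s$ is $C^2$ with injective Jacobian. We denote by $\Pi(x)$ the orthogonal projection on the range of $J(x)$, and we usually omit the index $s$. **All constants are independent of $s$.** The value of $C$ may change from line to line.

The closure $D$ of $F(\Omega)$ is a closed tame set of dimension $n$. We use [16, theorem 1.3.5], with $c=2$ in definition 1.3.3 of that paper. It provides tame families of closed sets

$$\emptyset=D^{-1}\subset D^0\subset\dots\subset D^n=D$$

such that $\mathring D^j=D^j\setminus D^{j-1}$ is empty or a $C^1$ manifold of dimension $j$, and such that (5) and (6) below hold.

For $a\in\mathring D^j$, let $P(a)$ be the orthogonal projection on the tangent space of $\mathring D^j$ at $a$. Let $\Delta_i=\operatorname{dist}(a,D^i)$, with $\Delta_i=\infty$ when $D^i$ is empty. Let $j_1>\dots>j_m$ be the indices $i<j$ such that $\Delta_i<\infty$ and $\Delta_{i-1}\ge8\Delta_i$. Choose a point $a^\ell$ of $D^{j_\ell}$ nearest to $a$; it belongs to $\mathring D^{j_\ell}$. Put

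$$j_0=j,\qquad a^0=a,\qquad P_\ell=P(a^\ell),\qquad \Lambda_\ell=\Delta_{j_\ell-1}.$$

Mostowski's conditions are

$$\|(I-P_0)P_1\cdots P_\ell\|\le C\,\|a-a^1\|/\Lambda_\ell\qquad(1\le\ell\le m), \tag{5}$$

$$\|(P_0-P(b))P_1\cdots P_\ell\|\le C\,\|a-b\|/\Lambda_\ell\qquad(0\le\ell\le m), \tag{6}$$

the second one for all $b\in\mathring D^j$ with $\|a-b\|\le\Lambda_0/4$. The right-hand sides are zero when $\Lambda_\ell=\infty$.

The first proposition is the classical consequence of these conditions [14, 15]. We include the proof because we need uniform constants.

**Proposition 2.1** *Let $Z:\mathbb R^q\to\mathbb R^q$ be $L$-Lipschitz, with $PZ=Z$ on $D^{j-1}$. Then $PZ$ is $CL$-Lipschitz on $D^j$.*

**Proof:** Let $a\in\mathring D^j$. By the choice of the indices, $\Lambda_m=\infty$. For $\ell<m$ we have $\|a-a^\ell\|\le\Lambda_\ell$ and $\|a-a^{\ell+1}\|\le8^n\Lambda_\ell$.

Put $z_\ell=Z(a^\ell)-Z(a^{\ell+1})$ for $\ell<m$, and $z_m=Z(a^m)$. Since $Z(a^\ell)=P_\ell Z(a^\ell)$ for $\ell\ge1$,

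$$Z(a)=\sum_{\ell=0}^m P_1\cdots P_\ell\,z_\ell,\qquad \|z_\ell\|\le CL\Lambda_\ell\ \text{ for }\ell<m.$$

We apply (5) and (6) to this sum, in which the term $\ell=m$ contributes zero. When $D^{j-1}\neq\emptyset$ we obtain

$$\|(I-P(a))Z(a)\|\le CL\operatorname{dist}(a,D^{j-1}), \tag{7}$$

which holds trivially for $a\in D^{j-1}$ as well. For $b$ as in (6) we obtain

$$\|(P(a)-P(b))Z(a)\|\le CL\|a-b\|. \tag{8}$$

Now let $a\ne b$ be points of $D^j$. If $\|a-b\|\le\operatorname{dist}(a,D^{j-1})/4$, both belong to $\mathring D^j$, and the result follows from (8). Otherwise both lie within $5\|a-b\|$ of $D^{j-1}$, and it follows from (7) at $a$ and at $b$. ∎

We now define the exceptional levels. That a tame set is nearly radial near each of its points is well known, see for example [19]. We need this at all scales and uniformly, and we obtain it by a selection argument in the manner of Kurdyka [20].

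**Proposition 2.2** *There exist an integer $N$, a rational $\beta\in\,]0,1]$ and a tame family of sets $E_s\subset\,]0,\infty[$ with at most $N$ elements such that, with $\tau=\tau_{E_s}$,*

$$\|(I-P(a))a\|\le C\,\|a\|\,\tau(\|a\|)^\beta\qquad\forall a\in D\setminus\{0\}. \tag{9}$$

**Proof:** Let $\psi_s(r)\in[0,1]$ be the supremum of $\|(I-P(a))a\|/r$ over the points $a\in D$ of norm $r$, and zero if there are none. This is a tame family of functions. Let $E_s$ be the set of cut points given for it by (T2).

Where $\psi_s(r)>0$, select tamely a point $a(r)=r\,u(r)\in D$, with $\|u\|=1$, such that $\|(I-P(a))u\|\ge\psi_s(r)/2$. Except at finitely many $r$, the curve $a$ is $C^1$ and stays locally in one $\mathring D^j$. Hence $I-P(a)$ annihilates $a'=u+ru'$, and $\psi_s(r)\le2r\|u'(r)\|$. The coordinates of $u$ lie in $[-1,1]$ and have a bounded number of intervals of monotonicity. Therefore

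$$\int_0^\infty\psi_s(r)\,\frac{dr}{r}\le C .$$

Suppose that $\tau(r)\le t$, with $0<t<1$. Then $\psi_s$ is monotone on $]tr,r/t[$. It is thus at least $\psi_s(r)$ on one of the intervals $]tr,r]$ and $[r,r/t[$, so that $\psi_s(r)\log(1/t)\le C$. It follows that the tame function

$$\Psi(t)=\sup\{\psi_s(r)\ :\ s\in S,\ \tau_{E_s}(r)\le t\}\qquad(\sup\emptyset=0)$$

tends to zero with $t$. By (T3), and since $\Psi\le1$, we have $\Psi(t)\le Ct^\beta$ on $[0,1]$ for some rational $\beta\in\,]0,1]$. ∎

From now on $\tau$ stands for $\tau_{E_s}$. By (2),

$$\tau(\lambda r)\le\max\{\lambda,1/\lambda\}\,\tau(r). \tag{10}$$

**Proposition 2.3** *There is a tame family of $C$-Lipschitz maps $X_s:\mathbb R^q\to\mathbb R^q$ such that*

$$X(F(x))\in\operatorname{range}J(x)\quad\forall x\in\Omega,\qquad \|X(a)-a\|\le C\|a\|\,\tau(\|a\|)^\beta\quad\forall a\neq 0. \tag{11}$$

*In particular, when $r=\|F(x)\|>0$,*

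$$\|(I-\Pi(x))F(x)\|\le C\,\tau(r)^\beta\,r. \tag{12}$$

**Proof:** The function $h(a)=\|a\|\tau(\|a\|)^\beta$, with $h(0)=0$, is tame and $2$-Lipschitz. Starting from $X_{-1}(a)=a$, we construct tame, uniformly Lipschitz fields $X_j$ such that $PX_j=X_j$ on $D^j$ and $\|X_j(a)-a\|\le Ch(a)$ on $\mathbb R^q$.

If $D^j$ is empty, take $X_j=X_{j-1}$. Otherwise define $w(a)=P(a)X_{j-1}(a)-a$ on $D^j$. By propositions 2.1 and 2.2 there are uniform constants $L'$, $C'$ such that $w$ is $L'$-Lipschitz and $\|w\|\le C'h$. Extend each coordinate $w_i$ to $\mathbb R^q$ by McShane's formula

$$\inf_{b\in D^j}\big(w_i(b)+L'\|a-b\|\big),$$

and truncate the result to the interval $[-C'h(a),C'h(a)]$. The extension is tame, uniformly Lipschitz, and equal to $w$ on $D^j$. We set $X_j(a)=a+w(a)$, and finally $X=X_n$.

It remains to prove the tangency in (11). The image of a ball of $\Omega$ has dimension $n$, so the points $x$ with $F(x)\notin D^{n-1}$ are dense in $\Omega$. Near such a point $F$ takes its values in $\mathring D^n$, whose tangent space is then the range of $J(x)$. Thus $(I-\Pi(x))X(F(x))=0$ on a dense set, and everywhere by continuity. ∎

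## 3 The first stationary point along a path with small tangential acceleration

We shall have to bound the total variation of a tame field along a path which is not itself tame. The Lipschitz property alone gives a bound proportional to the length of the path, which is too weak. The next proposition shows that only the deviation of the path from a straight line matters.

For a unit vector $u$, let $\Sigma=\{a\in\mathbb R^q : \frac14\le\langle a,u\rangle\le2\}$.

**Proposition 3.1** *Let $\varphi:\Sigma\to\mathbb R$ be $L$-Lipschitz, with at most $M$ intervals of monotonicity on each segment parallel to $u$. Suppose that its oscillation on $\Sigma\cap\mathbb Ru$ is at most $\eta$. Then every $C^1$ path $p$ from $[0,T]$ to the interior of $\Sigma$ satisfies*

$$\int_0^T|(\varphi\circ p)'|\le M\eta+2ML\operatorname{dist}(p(T),\mathbb Ru)+(2M+2)L\int_0^T\|p'+u\|. \tag{13}$$

**Proof:** For $z\perp u$, let $V(tu+z)$ be the total variation of $t'\mapsto\varphi(t'u+z)$ on $[t,2]$. By hypothesis,

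$$V(tu+z)=\sup_{t\le t_0\le\dots\le t_M\le2}\ \sum_{i=1}^M|\varphi(t_iu+z)-\varphi(t_{i-1}u+z)|.$$

Each of these sums is $2ML$-Lipschitz in $z$, hence so is $V$. Moreover $V$ is $L$-Lipschitz in $t$, and $0\le V(tu+z)\le M\eta+2ML\|z\|$.

The two functions $H=V\pm\varphi$ are thus $(2M+2)L$-Lipschitz, and they are nonincreasing in $t$. For small $h>0$ we have $H(p(\alpha)-hu)\ge H(p(\alpha))$, and therefore

$$H(p(\alpha+h))\ge H(p(\alpha))-(2M+2)L\,\|p(\alpha+h)-p(\alpha)+hu\|.$$

Divide by $h$, let $h\to0$, and use both signs. This gives, almost everywhere,

$$|(\varphi\circ p)'|\le(V\circ p)'+(2M+2)L\|p'+u\|.$$

Integration yields (13). ∎

We first follow a path over the time needed to halve the residual. Along a curve $g$ we write $\Pi$ for $\Pi(g)$.

**Proposition 3.2** *There is a constant $C_1\ge1$ with the following property. Let $\lambda>0$, let $u$ be a unit vector, let $g:[0,\frac12]\to\Omega$ be $C^2$, and put*

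$$p=\frac1\lambda F\circ g,\qquad k=\int_0^{1/2}\|\Pi p''\|,\qquad w(t)=\|p(t)-(1-t)u\|+\|p'(t)+u\|.$$

*Then*

$$w(t)\le C_1\big(w(0)+k+\tau(\lambda)^\beta\big)\qquad\forall t\in[0,\tfrac12]. \tag{14}$$

**Proof:** Put $\eta=\tau(\lambda)^\beta$ and $Q(t)=\int_0^t\|p'+u\|$. Then

$$\operatorname{dist}(p(t),\mathbb Ru)\le\|p(t)-(1-t)u\|\le w(0)+Q(t), \tag{15}$$

so it suffices to bound $\|p'+u\|$.

From $\langle p',p''\rangle=\langle p',\Pi p''\rangle$ we get $\|p'\|\le1+w(0)+k$. If $w(0)+k\ge\frac18$, this gives $\|p'+u\|\le17(w(0)+k)$, and we are done. Otherwise $\|p-u\|\le\frac18+\frac9{16}$, and $p$ stays in the interior of $\Sigma$.

The map $\pi(b)=b/\max\{\|b\|,\frac14\}$ is $4$-Lipschitz, and $\pi(tu)=u$ for $t\ge\frac14$. Define

$$U(a)=\pi\big(X(\lambda a)/\lambda\big).$$

This field is $C$-Lipschitz, and $U(p)$ belongs to the range of $J(g)$. By (10) and (11), $\|U-u\|\le C\eta$ on $\Sigma\cap\mathbb Ru$. With (15), this gives

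$$\|U(p(t))-u\|\le C\big(\eta+w(0)+Q(t)\big). \tag{16}$$

The restrictions of the coordinates of $U$ to lines form a tame family, parameterized by $s$, $\lambda$ and the line. By (T2), proposition 3.1 applies to each coordinate with a uniform $M$. Hence

$$\int_0^t\|(U\circ p)'\|\le C\big(\eta+w(0)+Q(t)\big). \tag{17}$$

Consider now $W=p'+U(p)$. This vector lies in the range of $J(g)$, so it is orthogonal to the normal acceleration of $p$. Thus, almost everywhere,

$$\langle W,W'\rangle=\langle W,\Pi p''\rangle+\langle W,(U\circ p)'\rangle,$$

and consequently

$$\|W(t)\|\le\|W(0)\|+k+\int_0^t\|(U\circ p)'\|. \tag{18}$$

We have $p'+u=W-(U(p)-u)$. Combining (16) at times $0$ and $t$ with (17) and (18), we find

$$Q'(t)=\|p'(t)+u\|\le C\big(w(0)+k+\eta+Q(t)\big).$$

Gronwall's lemma gives (14). ∎

**Theorem 3.3** *For a tame family (4), there exist $C$ and $\delta_0\in\,]0,1]$ with the following property. Let $s\in S$, let $g:[0,1]\to\Omega_s$ be $C^2$, and put $p=F_s\circ g$ and $r=\|p(0)\|$. Suppose that $r>0$ and that, for some $e\in\,]0,1]$,*

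$$\tau(r)+\frac{\|p'(0)+p(0)\|}{r}+\frac1r\int_0^1\|\Pi p''\|\le e. \tag{19}$$

*Then*

$$\|p'(\alpha)+p(0)\|\le Ce^{\delta_0}r\qquad\text{for }0\le\alpha\le1-e^{\delta_0}, \tag{20}$$

$$\|p(\alpha)-(1-\alpha)p(0)\|\le Ce^{\delta_0}r\qquad\text{for }0\le\alpha\le1. \tag{21}$$

**Proof:** Let $u=p(0)/r$. For $j\ge0$ we apply proposition 3.2, with $\lambda_j=2^{-j}r$, to

$$p_j(t)=p(1-2^{-j}+2^{-j}t)/\lambda_j,\qquad0\le t\le\tfrac12 .$$

Let $w_j$ be the corresponding function, and $m_j$ its maximum. We have $w_0(0)\le e$ and $w_{j+1}(0)\le2w_j(\frac12)$. At each stage $k\le e$, and $\tau(\lambda_j)\le2^je$ by (10). Hence

$$m_0\le3C_1e^\beta,\qquad m_j\le C_1\big(2m_{j-1}+2^{j+1}e^\beta\big).$$

By induction, $m_j\le(4C_1)^{j+1}e^\beta$.

Let $A=\log_2(4C_1)$. During stage $j$ we have $2^j\le1/(1-\alpha)$ and $p_j'=p'/r$. Therefore

$$\|p'(\alpha)+p(0)\|\le4C_1\,e^\beta(1-\alpha)^{-A}\,r\qquad\text{for }0\le\alpha<1.$$

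This proves (20) with $\delta_0=\beta/(1+A)$. On the remaining interval, of length $e^{\delta_0}$, we use the bound $\|p'\|\le\|p'(0)\|+\int_0^1\|\Pi p''\|\le2r$. Integration gives (21). ∎

**Remark** Hypothesis (19) does not involve the normal acceleration. Nor does it require $p$ to be close to an exact geodesic: only the integrated defect in the geodesic equation $\Pi p''=0$ has to be small.

In the applications, the residual being minimized may be a perturbation $G$ of $p$. The following form of the theorem covers this case.

**Corollary 3.4** *Let $\delta=\beta\delta_0$. Let $p=F_s\circ g$ satisfy $\Pi p''=0$ on $[0,1]$, with $r=\|p(0)\|>0$. Let $G:[0,1]\to\mathbb R^q$ be $C^1$, and let $\sigma\in\,]0,1]$ be such that*

$$\tau(r)\le\sigma,\qquad\|G-p\|\le\sigma r,\qquad\langle G,G'\rangle=\langle G,p'\rangle,\qquad p'(0)=-\Pi G(0).$$

*Let $\bar\alpha$ be the first stationary point of $\|G\|^2$ in $[0,1]$, with $\bar\alpha=1$ if there is none. Then*

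$$\|G(\alpha)\|\le C\sigma^\delta r\qquad\forall\alpha\in[\bar\alpha,1]. \tag{22}$$

**Proof:** By (12),

$$\|p'(0)+p(0)\|\le\|(I-\Pi)p(0)\|+\|p(0)-G(0)\|\le C\sigma^\beta r.$$

So the left-hand side of (19) is at most $e=C\sigma^\beta$, where we take $C\ge1$. If $e>1$, then (22) follows from the trivial bound $\|G\|\le4r$.

If $e\le1$, then (21) gives $\|G(\alpha)-(1-\alpha)p(0)\|\le Ce^{\delta_0}r$. Together with (20), this shows that

$$\langle G,G'\rangle\le-(1-\alpha)r^2+Ce^{\delta_0}r^2\qquad\text{for }\alpha\le1-e^{\delta_0}.$$

Hence $1-\bar\alpha\le Ce^{\delta_0}$. For $\alpha\ge\bar\alpha$ we obtain $\|G(\alpha)\|\le Ce^{\delta_0}r$, which is (22). ∎

## 4 Descent algorithms with geodesic moves

### 4.1 The Gauss-Newton geodesic

The curve proposed in [1] leaves $x$ in the Gauss-Newton direction. It is defined by

$$J^TJ\,g''+J^TF''(g',g')=0,\qquad g(0)=x,\qquad J^TJ\,g'(0)+J^TF(x)=0, \tag{23}$$

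where $J$ and $F''$ are evaluated at $g$. We call the move *regular* when $g$ exists on $[0,1]$ and $J$ is injective along it. All moves are regular when $F$ is proper and $J$ is everywhere injective, because the speed of $F\circ g$ is constant. We denote by $\bar\alpha$ the first stationary point of $f\circ g$ in $[0,1]$, with $\bar\alpha=1$ if there is none.

**Theorem 4.1** *For a tame family (4) there exist $N$, $C$, $\delta>0$ and $\tau_0>0$, and for each member a set $E$ of at most $N$ levels, with the following properties.*

1. *Every regular move from a point of residual $r>0$ satisfies*
$$\|F(g(\alpha))\|\le C\,\tau_E(r)^\delta\,r\qquad\forall\alpha\in[\bar\alpha,1]. \tag{24}$$
2. *Consider a sequence of regular moves with steps $\bar\alpha$, and let $0<r_{\min}<r_{\max}$. At most*
$$C\log\big(2+\log(r_{\max}/r_{\min})\big)$$
*iterates have their residual in $[r_{\min},r_{\max}]$ and outside the windows $]\tau_0\rho,\rho/\tau_0[$, $\rho\in E$.*

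*For polynomial maps $\mathbb R^n\to\mathbb R^q$ of degree at most $d$, the constants depend only on $n$, $q$ and $d$.*

**Proof:** Equations (23) say that $\Pi p''=0$ and $p'(0)=-\Pi p(0)$. So (24) is corollary 3.4 with $G=p$.

Choose $\tau_0\le\frac13$ such that $Ct^\delta\le t^{\delta/2}$ for $t\le\tau_0$. The residuals $r_k$ are nonincreasing. Let $l_k$ be the distance from $\log r_k$ to the set $B$ formed by $\log E$, $\log r_{\min}$ and $\log r_{\max}$. By (24), an iterate counted in part 2 satisfies

$$\log r_k-\log r_{k+1}\ge\frac\delta2\log\frac1{\tau_E(r_k)}\ge\frac\delta2\max\{1,l_k\}.$$

Fix $i\ge0$, and consider the counted iterates with $2^i\le\max\{1,l_k\}<2^{i+1}$. Their values $\log r_k$ lie in at most $N+2$ intervals of length $2^{i+2}$, centred on $B$. Each is followed by a drop of at least $\delta\,2^{i-1}$. There are thus at most $(N+2)(1+8/\delta)$ of them. Since $2^i\le\max\{1,\log(r_{\max}/r_{\min})\}$, part 2 follows.

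For the last statement, take for $s$ the vector of coefficients, and for $\Omega_s$ the set where $J$ is injective. This is a semialgebraic family. ∎

### 4.2 The Levenberg-Marquardt geodesic

To obtain moves which always exist, we use the output set of the regularized map

$$F_\epsilon(x)=(F(x),\epsilon x)\in\mathbb R^{q+n}.$$

Its Jacobian is injective for $\epsilon>0$, whatever $n$, $q$ and the rank of $J$. We also allow an error $b\in\mathbb R^q$ on the data. The geodesic issued in the Levenberg-Marquardt direction is given by

$$\begin{aligned}&(J^TJ+\epsilon^2I)\,g''+J^TF''(g',g')=0,\qquad g(0)=x,\\&(J^TJ+\epsilon^2I)\,g'(0)+J^T(F(x)-b)=0.\end{aligned} \tag{25}$$

Here $\bar\alpha$ refers to the function $\|F\circ g-b\|^2$.

**Theorem 4.2** *Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $F:\Omega\to\mathbb R^q$ be tame and $C^2$. Suppose that $K=\{x\in\Omega:\|F(x)\|\le\bar r\}$ is compact for some $\bar r>0$. Let $\theta>1$ be irrational. Then there exist $r_*$, $C$, $\delta_1>0$ with the following property. If*

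$$0<r=\|F(x)-b\|\le r_*,\qquad\|b\|\le r,\qquad\epsilon=r^\theta,$$

*then every maximal solution of (25) exists on $[0,1]$, and*

$$\|F(g(\alpha))-b\|\le C\Big(r+\frac{\|b\|}{r}\Big)^{\delta_1}r\qquad\forall\alpha\in[\bar\alpha,1]. \tag{26}$$

*In particular, when $b=0$, the unit step gives $\|F(g(1))\|\le Cr^{1+\delta_1}$.*

**Proof:** Put $p=F_\epsilon\circ g$ and $G=(F\circ g-b,\,0)$, and let $\Pi$ refer to $F_\epsilon$. Equations (25) say that $\Pi p''=0$ and $p'(0)=-\Pi G(0)$. Clearly $\langle G,G'\rangle=\langle G,p'\rangle$.

The speed $\|p'\|$ is constant and at most $r$. For $\alpha\le1$ it follows that $\|G\|\le2r$, $\|F(g)\|\le3r$ and $\|g'\|\le r/\epsilon$. If $r_*\le\min\{1,\bar r/3\}$, the curve stays in $K$ with bounded velocity, and so exists on $[0,1]$.

We apply sections 2 and 3 to the tame family $(F_\epsilon)_{0<\epsilon\le1}$. For small $\epsilon$, the exceptional levels are finitely many positive tame functions $\rho_i(\epsilon)$. By (T3), $\rho_i(\epsilon)\sim c_i\epsilon^{\kappa_i}$ with $\kappa_i$ rational. Hence

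$$\rho_i(r^\theta)/r\sim c_i\,r^{\theta\kappa_i-1}.$$

None of these exponents vanishes, because $\theta$ is irrational. Let $\mu>0$ be the smallest of the numbers $1$, $\theta-1$ and $|\theta\kappa_i-1|$. For small $r$ we then have $\tau(r)\le Cr^\mu$.

Let $\zeta=r+\|b\|/r$. Since $\|G\|\le2r$, it suffices to prove (26) for small $\zeta$. As $\Omega$ is bounded,

$$\|G-p\|\le\|b\|+C\epsilon\le C\zeta^\mu r.$$

For small $\zeta$ this gives $r/2\le\|p(0)\|\le2r$, and then $\tau(\|p(0)\|)\le C\zeta^\mu$ by (10). Corollary 3.4 applies with $\sigma=C\zeta^\mu\le1$, and gives (26) with $\delta_1=\mu\delta$. ∎

**Remark** For a given $F$, the proof excludes only finitely many values of $\theta>1$. The theorem applies near any isolated zero of an analytic map, with $\Omega$ a small ball.

For $b\ne0$, let $M$ be a large constant, and start from a small residual. As long as $r\ge M\|b\|$, estimate (26) shows that a unit step multiplies $r$ by at most $\tau_E(r)^{\delta_1/2}$, with $E=\{\|b\|,1\}$. By the count made in theorem 4.1, the level $M\|b\|$ is reached in $O(\log\log(1/\|b\|))$ moves as $b\to0$.

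We can now state a convergence theorem for exact data. Fix $\theta>1$ irrational and $\omega\in\,]0,\frac12[$. At the iterate $x^k$, put $r_k=\|F(x^k)\|$, and stop if $r_k=0$. Otherwise let $g_k$ solve (25) with $x=x^k$, $b=0$ and $\epsilon=r_k^\theta$. Set $x^{k+1}=g_k(\alpha^k)$, where $\alpha^k$ is the first of the numbers $1,\frac12,\frac14,\dots$ which satisfies the linear decrease condition

$$f(g_k(\alpha))\le f(x^k)+\omega\,\alpha\,f'(x^k).g_k'(0). \tag{27}$$

**Theorem 4.3** *Let $F:\mathbb R^n\to\mathbb R^q$ be real analytic, and suppose that the level set $\{f\le f(x^0)\}$ is bounded. If the algorithm does not stop at a zero, one of the following holds.*

1. *The residuals have a positive limit, and $\nabla f(x^k)\to0$.*
2. *The residuals tend to zero, and there are $C,\delta_1,\kappa>0$ such that, for all large $k$,*
$$\alpha^k=1,\qquad r_{k+1}\le C\,r_k^{1+\delta_1},\qquad\operatorname{dist}\big(x^k,F^{-1}(0)\big)\le C\,r_k^\kappa. \tag{28}$$

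*The second case occurs as soon as one residual falls below a positive threshold, which depends only on $F$, the level set, $\theta$ and $\omega$.*

**Proof:** Let $v_k\le r_k$ be the constant speed of $F_\epsilon\circ g_k$. Since $\|g_k'\|\le v_k/\epsilon$, the curve exists on $[0,1]$. By (25), $f'(x^k).g_k'(0)=-v_k^2$. The backtracking therefore terminates, and the iterates stay in the level set.

Theorem 4.2 applies on an open ball containing this set, with $\bar r=r_0$. For $\alpha=1$, the right-hand side of (27) is at least $(\frac12-\omega)r_k^2$. When $r_k\le r_*$, the left-hand side is at most $Cr_k^{2+2\delta_1}$. So, once $r_k$ is below a fixed threshold, the unit step is accepted and $r_{k+1}\le Cr_k^{1+\delta_1}\le r_k/2$. The same then holds at all later iterations. The last estimate in (28) is Łojasiewicz's inequality.

If the threshold is never reached, $\epsilon$ stays in a compact subset of $]0,\infty[$. The curves $g_k$ then stay in a bounded set, with $\|g_k'\|\le Cv_k$. By (25), $\|g_k''\|\le Cv_k^2$. Thus $(f\circ g_k)''\le Cv_k^2$, and the steps $\alpha^k$ are bounded away from zero. Condition (27) gives $\sum v_k^2<\infty$. Finally $\|\nabla f(x^k)\|\le Cv_k$ by (25), which proves the first case. ∎

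## 5 Examples

**Large curvature.** Let

$$F(x)=(t,\ t^2+t^4x_1,\ t^4x_2),\qquad t=x_1^2+x_2^2.$$

The output set is a tube of radius $t^{9/2}$ around a parabola, and $r\sim t$ near the solution. At $x=(0,\sqrt t)$, the Gauss-Newton velocity has norm $\sim t$, with a component $\sim t^2$ around the tube. The initial radius of curvature of the geodesic is thus $R\sim r^{5/2}$. The maximum curvature step of [1] has length at most $\pi R/2$, so it removes only a fraction $O(r^{3/2})$ of the residual. Theorem 4.2 nevertheless gives a residual $O(r^{1+\delta_1})$ after one unit step.

**The windows cannot be removed.** No decrease occurs at a stationary point, so every nonzero stationary value at which $J$ is injective lies in a window. We give no bound on the number of moves made inside the windows. For instance, theorem 4.1 applies to the regularized Powell example of [1] with constants independent of the regularization parameter and of the data. But the data used in [1] are not attainable, and the final iterations take place in a window.

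**The exponent depends on the degree.** Let $F(x)=(x^m,x^{m+1})$, with $x>0$. Subtracting the length $\|\Pi F(x)\|$ of the unit step from the arc length to the origin, we find for (23)

$$\|F(g(1))\|\sim\frac{m+1}{m^2(m+2)}\;r^{1+2/m}\qquad(r\to0).$$

**Smoothness is not enough.** The $C^\infty$ map $F(x)=\exp(-x^{-2})\,(\cos x^{-2},\sin x^{-2})$ describes a logarithmic spiral. The arc length to the origin is $\sqrt2\,r$, and the unit step has length $r/\sqrt2$. Each unit step along (23) divides the residual by exactly two.

**Polynomial curves are not enough.** The implementation in [1] replaces the geodesic by a parabola. Our last example shows that no descent along arcs of fixed degree has the guarantee (26). It uses a narrow curved valley, as Jarre [21] does for piecewise linear paths.

**Proposition 5.1** *For each $l\ge1$ there exist an integer $m$ and constants $c,\kappa>0$ with the following property. Let*

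$$F(x)=(x_2-x_1^{l+1},\ x_1^m),\qquad x^0=(\xi,\xi^{l+1}),\qquad0<\xi\le1,$$

*so that $r_0=\xi^m$. Consider a path from $x^0$, made of polynomial arcs of degree at most $l$, along which $\|F\|\le r_0$. If it reaches the level $2^{-m}r_0$, it has at least $c\,r_0^{-\kappa}$ arcs.*

**Proof:** Parameterize one arc by $[0,1]$. On it, $|x_1|\le1$ and $|x_2-x_1^{l+1}|\le r_0$. By equivalence of norms, the coefficients of the polynomial $x_1$ lie in a fixed compact set, and the coefficients of degree larger than $l$ of $x_1^{l+1}$ are $O(r_0)$.

The latter coefficients all vanish only when $x_1$ is constant. Łojasiewicz's inequality therefore gives $|x_1(1)-x_1(0)|\le Cr_0^{2\kappa}$, with $C$ and $\kappa>0$ depending only on $l$.

Take $m\ge1/\kappa$. To reach the level $2^{-m}r_0$, the coordinate $x_1$ must decrease by at least $\xi/2\ge r_0^\kappa/2$. This takes at least $r_0^{-\kappa}/(2C)$ arcs. ∎

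## 6 Conclusion

For subanalytic models, and away from a bounded number of residual levels, the success of a move in the Gauss-Newton direction is ensured by a small tangential acceleration alone. This is the part of the curvature that Chavent's geodesic displacement removes. The guaranteed residual is then independent of the conditioning, and the regularized algorithm converges superlinearly on analytic zero-residual problems with a bounded level set, whatever their singularities.

Our constants are not explicit, and we have not bounded the cost of integrating the geodesic equation, which may be high near a singularity. Theorem 3.3 gives a sufficient accuracy for an integrator, and proposition 5.1 shows that a single descent arc of fixed degree cannot always reach it. How cheaply that accuracy can be obtained remains open.
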